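# Worst-case sensitivity and variance of conditionally Fisher consistent losses in nonlinear varying coefficient models with missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how robust a local estimator of a nonlinear varying coefficient model can be when it minimizes a loss. The model has $k\ge2$ coefficients, observations missing at random and a scalar exponential family response. Its natural parameter is bounded, has second derivatives bounded by $H\ge1$, and has a nondegenerate gradient with a bounded moment of order $q>2$. The losses are continuously differentiable, conditionally Fisher consistent and summed over possibly weighted complete cases. The bounds are worst case over these models and over a cube of coefficients of half width $R\ge1$, and they match up to constants. Estimating equations attain bounded gross error sensitivity and bounded variance. Losses that depend on the coefficients only through the natural parameter need a sensitivity of order $\min\{(RH)^{k/(k+q)},H^{1/2}\}$, and for binary responses no other loss does better. For all other responses a new loss reaches the optimal order $H^{k/(2k+q)}$, and the order of the smallest variance is found at every larger sensitivity. Consequences for Wald tests and an example in source localization are given.

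**Keywords** Gross error sensitivity · Local linear estimation · Lower bounds · M and Z estimators · MAR

**Mathematics Subject Classification** 62F35 · 62G08 · 62G35

## 1 Introduction

This paper studies the limits of robust estimation in varying coefficient models where the response depends on the covariates through a known, possibly nonlinear, index $\eta(X,\alpha_0(U))$ and some observations are missing at random (MAR). For these models Bravo (2019) proposed local linear M and Z estimators built from a robust function of the response and the index, a leverage weight $\omega(X)$ and an inverse selection probability. When the index is nonlinear, however, leverage depends on the unknown coefficients (St. Laurent and Cook 1992). Every covariate value may be informative at most coefficient values and dangerous at a few, and a fixed weight cannot separate these cases.

For estimating equations the remedy is classical: the weights are allowed to depend on the parameter [see Krasker and Welsch (1982), Hampel et al. (1986) and Künsch et al. (1989)]. The resulting equations need not be the gradient of a loss, an issue studied for quasi-likelihood by Li and McCullagh (1994). A loss is valuable because it ranks multiple roots and supplies distance statistics. Robust losses have been developed by Bianco and Yohai (1996) for logistic regression, and by Fasano et al. (2012) and Bianco and Spano (2019) for nonlinear regression. The question addressed here is how far the estimators of Bravo (2019) can be improved without giving up a loss.

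The closest earlier work is that of Dimitriadis et al. (2022a), who show that M estimators of vector valued functionals can be strictly less efficient than Z estimators. Consistent losses are characterized by Dimitriadis et al. (2022b) and Navas (2026). The gap found here has a different source. The index is scalar and maximum likelihood is efficient, so the gap arises only from the bound on the influence function. It is unbounded in fixed dimension, and its order is determined.

The paper makes four contributions, under the assumptions of Sect. 2. First, it shows that fixed leverage weights are optimal in worst-case order among all losses that depend on the coefficients through the index. This order grows as a power of the curvature bound $H$, while estimating equations have a sensitivity free of $H$. Second, it shows that for a binary response no other loss improves on this order. Third, for every other exponential family it constructs a loss that does improve on it, and proves that this loss gives the best worst-case trade-off between sensitivity and variance, up to constants. Fourth, it exhibits a standard nonlinear model in which no fixed leverage weight improves the order of the sensitivity.

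The lower bounds concern a single continuously differentiable loss in the $k$ coefficients that is Fisher consistent given the covariates. They do not cover two-stage procedures, or losses that are consistent only for a particular covariate distribution.

Section 2 describes the models and the classes of estimators, Sect. 3 states the bounds, Sect. 4 gives the example and Sect. 5 concludes. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $v^{\otimes2}=vv^T$, and $\nabla$ is the gradient in the coefficients. The positive constants $c,C$ may change from line to line. They depend only on the response family and on the numbers $k,q,A$ below, and $\asymp$ denotes equality up to such constants.

## 2 The statistical models and estimators

Consider the densities $\exp\{ty-b(t)\}$ with respect to a nondegenerate measure on $\mathbb R$, where $b$ is finite on a neighborhood of $[-1,1]$. Write $E_t$ for the corresponding expectation. The response is called *binary* if the measure has two support points, and *nonbinary* otherwise. The logit model is binary, and the Poisson and unit variance normal models are nonbinary.

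Given a covariate vector $X=[X_1^T,X_2^T]^T$ of any dimension and a scalar $U$, the response $Y$ follows this family with $t=\eta(X,\alpha_0(U))$. Here $\alpha_0(U)\in\Theta=(-R,R)^k$, with $k\ge2$ and $R\ge1$. The indicator $\delta$ that both $Y$ and $X_1$ are observed satisfies
$$\Pr(\delta=1\mid Y,X,U)=\pi(X_2,U)>0. \tag{1}$$

Fix a point $u$, and let $\nu$ be the law of $X$ given $U=u$ and $\delta=1$. At a coefficient value $\theta$, the symbol $E$ refers to $X\sim\nu$ and a response with natural parameter $\eta(X,\theta)$. Fix $q>2$ and $A,H\ge1$. A *model* is a pair $(\eta,\nu)$ satisfying the following assumptions.

**A1** For every $x$, $\eta(x,\cdot)$ is twice continuously differentiable on $\Theta$, with $|\eta|\le1$ and $\|\nabla^2\eta\|\le H$.

**A2** For every $\theta\in\Theta$, $E[\nabla\eta(X,\theta)^{\otimes2}]\ge A^{-1}I_k$ and $E\|\nabla\eta(X,\theta)\|^q\le A$.

With $T_i=(U_i-u)/h$, a local linear estimator solves
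$$\sum_{i=1}^n\delta_i\begin{bmatrix}1\\T_i\end{bmatrix}\otimes\psi(Y_i,X_i,a_1+a_2T_i)\,K(T_i)=0. \tag{2}$$
Inverse probability weights evaluated at $u$ are functions of $x$, so they can be included in $\psi$. Define
$$\Gamma(\theta)=-E\big[\psi(Y,X,\theta)\{Y-b'(\eta)\}\nabla\eta^T\big],\qquad \Sigma(\theta)=E\big[\psi(Y,X,\theta)^{\otimes2}\big].$$

Three nested classes of estimating functions are compared.

* The class $\mathcal Z$ contains the measurable $\mathbb R^k$ valued functions $\psi$ that are continuous in $\theta$, are bounded when $\theta$ ranges over a compact set, have $\Gamma(\theta)$ nonsingular on $\Theta$, and satisfy
$$E_{\eta(x,\theta)}\psi(Y,x,\theta)=0\quad\text{for all }x,\theta. \tag{3}$$
* The class $\mathcal L$ contains the $\psi\in\mathcal Z$ of the form $\nabla\rho$ for some loss $\rho(y,x,\theta)$.
* The class $\mathcal I$ contains the $\psi\in\mathcal L$ whose loss has the form $\zeta(y,\eta(x,\theta),x)$.

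Condition (3) is conditional Fisher consistency (Künsch et al. 1989). It keeps the estimating function centered whatever the selection probability in (1).

The losses $\zeta(y,\eta)\omega(x)/\pi(x_2,u)$ of Bravo (2019) have the form required in $\mathcal I$. The same is true of the Z estimators of that paper with a scalar residual function $\mu(y,\eta)$, because $\mu(y,\eta)\nabla\eta$ is the gradient of $\int_0^\eta\mu(y,t)\,dt$.

The influence function is $-\Gamma^{-1}\psi$. The gross error sensitivity (Hampel et al. 1986) and the variance are
$$S(\psi)=\sup_{y,x,\theta}\|\Gamma(\theta)^{-1}\psi(y,x,\theta)\|,\qquad V(\psi)=\sup_\theta E\|\Gamma(\theta)^{-1}\psi(Y,X,\theta)\|^2,$$
where $y$ ranges over the support of the response. Proposition 1 relates them to the limit distribution of (2). The worst-case version of Hampel's problem for a class $\mathcal C$ is
$$V_{\mathcal C}(s)=\sup_{(\eta,\nu)}\ \inf\{V(\psi):\psi\in\mathcal C,\ S(\psi)\le s\},\qquad\inf\emptyset=\infty.$$
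The function $\psi$ may thus be tailored to both $\eta$ and $\nu$.

The new loss is defined for nonbinary responses. Partition $\mathbb R$ into intervals $\mathcal Y_1<\mathcal Y_2<\mathcal Y_3$ of positive probability. Let $P_j(t)$ be the probability of $\mathcal Y_j$ and $\mu_j(t)=E_t[Y\mid Y\in\mathcal Y_j]$, and put
$$\rho_0(y,t)=\frac{\mu_3-\mu_2}{P_1}1\{y\in\mathcal Y_1\}-\frac{\mu_3-\mu_1}{P_2}1\{y\in\mathcal Y_2\}+\frac{\mu_2-\mu_1}{P_3}1\{y\in\mathcal Y_3\}. \tag{4}$$
By Lemma 1, $E_{t_0}\rho_0(Y,t)$ is zero at $t=t_0$ and positive elsewhere. Because the minimum is zero, the true coefficient minimizes the expectation of
$$\rho(y,x,\theta)=\omega(x,\theta)\,\rho_0(y,\eta(x,\theta)) \tag{5}$$
for every weight $\omega\ge0$, even one that depends on $\theta$. For a binary response, $\rho_0$ denotes the negative log likelihood $b(t)-ty$.

## 3 Asymptotic results

### 3.1 Estimation

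Define two thresholds,
$$s_{\mathcal L}=H^{k/(2k+q)}\ \le\ s_{\mathcal I}=\min\{(RH)^{k/(k+q)},\,H^{1/2}\},$$
and the function
$$\kappa(s)=\begin{cases}\dfrac{H^k}{s^{2k+q-2}},&k\ge3,\\[3mm] \dfrac{H^2}{s^{2+q}\log(e+s/s_{\mathcal L})},&k=2.\end{cases}$$

**Theorem 1** *In every model satisfying A1–A2 the following hold.*

*(i) Some $\psi\in\mathcal Z$ has $S(\psi)\le C$ and $V(\psi)\le C$.*

*(ii) Some loss $\omega(x)\rho_0(y,\eta)$ has a gradient $\psi\in\mathcal I$ with $S(\psi)\le Cs_{\mathcal I}$ and $V(\psi)\le C$.*

*(iii) If the response is nonbinary and $s\ge Cs_{\mathcal L}$, some loss (5) has a gradient $\psi\in\mathcal L$ with $S(\psi)\le s$ and $V(\psi)\le C\{1+\kappa(s)\}$.*

Part (i) uses the classical parameter dependent weights and serves as a benchmark. The next theorem is the main result. It shows that parts (ii) and (iii) cannot be improved.

**Theorem 2** *There is $A_0=A_0(k,q)$ such that the following holds for $A\ge A_0$. For all $H,R\ge1$ and $s>0$ there is a model satisfying A1–A2 in which $\psi\in\mathcal L$ and $S(\psi)\le s$ imply*

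*(i) $V(\psi)\ge c\{1+\kappa(s)\}$;*

*(ii) $s\ge cs_{\mathcal L}$;*

*(iii) $s\ge cs_{\mathcal I}$, if in addition $\psi\in\mathcal I$ or the response is binary.*

**Corollary 1** *Let $A\ge A_0$. Then $V_{\mathcal C}(s)$ is infinite for $s<cs_0$ and has the order shown for $s\ge Cs_0$:*

| Class $\mathcal C$ | Threshold $s_0$ | Order of $V_{\mathcal C}(s)$ |
|---|---|---|
| $\mathcal I$, any response | $s_{\mathcal I}$ | $1$ |
| $\mathcal L$, binary response | $s_{\mathcal I}$ | $1$ |
| $\mathcal L$, nonbinary response | $s_{\mathcal L}$ | $1+\kappa(s)$ |
| $\mathcal Z$, any response | $1$ | $1$ |

**Remark 1** For a nonbinary response, keeping the variance of a loss below a sufficiently large constant requires a sensitivity of exact order $s_E$, where $\kappa(s_E)=1$. This gives $s_E=H^{k/(2k+q-2)}$ for $k\ge3$, and $s_E\asymp\{H^2/\log(eH)\}^{1/(2+q)}$ for $k=2$. For example, let $k=3$, $q=4$ and $R=1$. The optimal sensitivity is of order $H^{3/7}$ with fixed weights, $H^{3/8}$ for losses with bounded variance, $H^{3/10}$ for all losses, and $1$ for estimating equations.

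**Remark 2** The exponents have a geometric explanation. For a given $x$, A1–A2 allow small pockets of $\Theta$ in which $\|\nabla\eta\|$ exceeds $s$, spaced about $\ell=s^{1+q/k}/H$ apart. The effective weight of $x$ must be small in each pocket. For a loss in $\mathcal I$, or a binary response, this weight is constant along connected level sets of $\eta(x,\cdot)$. The model in Theorem 2 leads essentially every informative level set through a pocket.

A third response value allows the weight to change along a level set, but the squared gradient of the weight then enters the variance. The least cost is the capacity of a ball of radius $1/s$ in a cell of side $\ell$, divided by $\ell^k$, which is of order $\kappa(s)$. The same quantity governs the crushed ice problem of Rauch and Taylor (1975), and the weights in Theorem 1(iii) use the radial harmonic profile familiar from that problem.

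**Remark 3** For $k=1$ every estimating function has an antiderivative, so $\mathcal L=\mathcal Z$. For $k\ge2$, Theorem 2 does not apply to procedures that freeze the weights at a preliminary estimate, since these do not minimize one fixed loss.

### 3.2 Inference

Let $\theta_0=\alpha_0(u)$ and $v_0=\int K^2$. Let $p(v)=f_U(v)\Pr(\delta=1\mid U=v)$, where $f_U$ is the density of $U$.

**A3** The sample is independent and identically distributed, and $\alpha_0$ is twice continuously differentiable near $u$. The function $p$ is continuous and positive at $u$. The law of $X$ given $U=v$, $\delta=1$ tends to $\nu$ in total variation as $v\to u$. The kernel $K$ is a bounded symmetric density on $[-1,1]$ with $K(0)>0$, and $nh\to\infty$, $nh^5\to0$. Near $\theta_0$, the derivative $\partial\psi/\partial\theta^T$ exists, is bounded and is continuous in $\theta$.

The functions constructed for Theorem 1 satisfy the last requirement. The next proposition is a local version of the standard link between influence functions and the level of a test (Heritier and Ronchetti 1994).

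**Proposition 1** *Assume A1–A3 and $\psi\in\mathcal Z$. Add to the sample $r_n$ complete cases equal to $(y,x,u)$, where $r_n/(nh)^{1/2}\to r<\infty$. Then (2) has a sequence of roots tending in probability to $(\theta_0,0)$, and every such sequence satisfies*
$$(nh)^{1/2}(\hat a_1-\theta_0)\xrightarrow{d}N\left(-\frac{rK(0)}{p(u)}\Gamma^{-1}\psi,\ \frac{v_0}{p(u)}\Gamma^{-1}\Sigma\Gamma^{-T}\right),$$
*where $\psi=\psi(y,x,\theta_0)$ and the matrices are evaluated at $\theta_0$. With a consistent covariance estimator, the Wald statistic for the true hypothesis $\alpha_0(u)=\theta_0$ is asymptotically $\chi^2_k$ with noncentrality*
$$\frac{r^2K(0)^2}{v_0\,p(u)}\,\psi^T\Sigma^{-1}\psi. \tag{6}$$

Now $\psi^T\Sigma^{-1}\psi\ge\|\Gamma^{-1}\psi\|^2/V(\psi)$. Theorem 2 therefore gives a model in which every $\psi\in\mathcal I$ has a point $(y,x,\theta_0)$ with $\psi^T\Sigma^{-1}\psi\ge cs_{\mathcal I}^2/V(\psi)$. For estimators with bounded variance, a number of outliers of order $(nh)^{1/2}/s_{\mathcal I}$ then distorts the level by a fixed amount. For general losses with bounded variance and a nonbinary response, the corresponding number is $(nh)^{1/2}/s_E$. In contrast, the function in Theorem 1(i) has $\psi^T\Sigma^{-1}\psi\le C$, so order $(nh)^{1/2}$ such outliers are needed, whatever $H$ is.

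## 4 Example: source localization

A source at position $\theta\in(-1,1)^3$, which may vary with time $U$, is observed by a sensor $X=(Z,W)$. Among complete cases, the position $Z$ is uniform on $[-1/2,1/2]^3$ and the orientation $W$ is independently uniform on the unit sphere. The index is a smoothed direction cosine,
$$\eta(X,\theta)=\frac{W^T(\theta-Z)}{d_\varepsilon},\qquad d_\varepsilon=(\|\theta-Z\|^2+\varepsilon^2)^{1/2},\qquad0<\varepsilon\le1. \tag{7}$$
Assumptions A1–A2 hold with $H\asymp\varepsilon^{-2}$, any $q\in(2,3)$ and $A$ free of $\varepsilon$. Hence $s_{\mathcal I}\asymp1/\varepsilon$.

**Proposition 2** *In model (7) the following hold, with constants free of $\varepsilon$.*

*(i) Every $\psi\in\mathcal I$ has $S(\psi)\ge c/\varepsilon$, and so does every $\psi\in\mathcal L$ if the response is binary. The unweighted loss $\rho_0(y,\eta)$ has $S\le C/\varepsilon$.*

*(ii) The function $d_\varepsilon\,\partial_t\rho_0(y,\eta)\nabla\eta\in\mathcal Z$ has $S,V\le C$. If the response is nonbinary, so does the gradient of the loss $d_\varepsilon\,\rho_0(y,\eta)$.*

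Thus fixed leverage weights gain at most a constant factor over no weights. For a nonbinary response, multiplying (4) by the smoothed distance to the sensor removes the dependence on $\varepsilon$.

## 5 Conclusions

This paper has solved Hampel's problem, up to constants and in the worst case over A1–A2, for three classes of conditionally Fisher consistent estimators. Among losses, fixed leverage weights are optimal in order for binary responses. For all other responses they can be improved by a power of the curvature. In both cases losses remain polynomially more sensitive than estimating equations. Multivariate responses, and losses whose consistency relies on a known covariate distribution, are not covered by these results.

## Appendix: Proofs

### A.1 Three lemmas

**Lemma 1** *For $|t|\le1$, the function $\rho_0$ and its first two derivatives in $t$ are bounded, $E_t\partial_t\rho_0(Y,t)=0$, and*
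$$\gamma(t):=-E_t[\partial_t\rho_0(Y,t)\{Y-b'(t)\}]\ge c.$$
*For a nonbinary response, also $E_t\rho_0(Y,t)=E_t[Y\rho_0(Y,t)]=0$, and $E_{t_0}\rho_0(Y,t)>0$ for $t_0\in[-1,1]\setminus\{t\}$.*

*Proof* In the binary case $\gamma=b''$ and the claims are immediate. Otherwise, $P_j>0$ and $\mu_j$ are smooth on $[-1,1]$, which gives boundedness.

Let $Y_1,Y_2,Y_3$ be independent, with $Y_j$ distributed as $Y$ given $Y\in\mathcal Y_j$. For any integrable $f$,
$$E_t[\rho_0(Y,t)f(Y)]=E\big[(Y_3-Y_2)f(Y_1)-(Y_3-Y_1)f(Y_2)+(Y_2-Y_1)f(Y_3)\big].$$
Since $Y_1<Y_2<Y_3$, this is zero for affine $f$ and positive for strictly convex $f$. The choice $f(y)=e^{(t_0-t)y}$ gives $E_{t_0}\rho_0(Y,t)>0$.

Differentiating $E_t\rho_0=0$ in $t$ gives $E_t\partial_t\rho_0=0$. Differentiating $E_t[Y\rho_0]=0$ then gives $\gamma(t)=E_t[Y^2\rho_0]$, which is positive and continuous. ∎

For $L>0$, let $d(x,\theta)$ be the distance from $\theta\in\mathbb R^k$ to the set $\{\theta'\in\Theta:\|\nabla\eta(x,\theta')\|>L\}$. It is infinite if the set is empty.

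**Lemma 2** *Let $\ell=L^{1+q/k}/H$. Under A1–A2, for $\theta\in\Theta$ and $r>0$,*
$$\Pr\{d(X,\theta)\le r\}\le C\{L^{-q}+(r/\ell)^k\}.$$

*Proof* It suffices to treat the event $d<r$. Put $r_0=\min\{L/(2H),R\}$. On this event $\|\nabla\eta\|>L$ at a point within distance $r$ of $\theta$. By A1, $\|\nabla\eta\|\ge L/2$ on the part of $\Theta$ within distance $r_0$ of that point, which has volume at least $cr_0^k$.

Integrate $E\|\nabla\eta\|^q\le A$ over the part of $\Theta$ within distance $r+r_0$ of $\theta$. This gives
$$cr_0^kL^q\Pr(d<r)\le C\min\{R,r+r_0\}^k.$$
If $r_0=R$, the probability is at most $CL^{-q}$. Otherwise it is at most $CL^{-q}(1+2Hr/L)^k$. ∎

Define
$$M(x,\theta)=-E_{\eta(x,\theta)}[\psi(Y,x,\theta)\{Y-b'(\eta)\}],\qquad Q_t(y)=\{y-b'(t)\}^2-b''(t),$$
so that $\Gamma=E[M\nabla\eta^T]$. The binary case of the next lemma is a local form of the representation of scoring rules in Savage (1971).

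**Lemma 3** *Let $\psi=\nabla\rho\in\mathcal L$ and fix $x$. Wherever $\nabla\eta\ne0$, there is a scalar $w(\theta)$ with $M=w\nabla\eta$. Suppose that $\theta$ and $\theta'$ are joined by a continuous path in $\Theta$ on which $\eta=t$ and $\nabla\eta\ne0$. Then*
$$w(\theta)-w(\theta')=E_t\big[\{\rho(Y,x,\theta)-\rho(Y,x,\theta')\}Q_t(Y)\big]. \tag{8}$$
*The right side is zero if $\psi\in\mathcal I$ or the response is binary.*

*Proof* Subtracting $\rho(y,x,0)$ makes $\rho$ bounded when $\theta$ ranges over a compact set. Let $D(t,\theta)=E_t\rho(Y,x,\theta)$ and $F_j(\theta)=\partial_t^jD(\eta(x,\theta),\theta)$. These functions are continuously differentiable by dominated convergence. The chain rule and (3) give
$$\nabla F_0=F_1\nabla\eta,\qquad\nabla F_1=F_2\nabla\eta-M.$$

Near a point with $\nabla\eta\ne0$, use $\eta$ as one of $k$ local coordinates. The first identity shows that locally $F_0=f(\eta)$ and $F_1=f'(\eta)$ for some function $f$. Since $F_1$ is continuously differentiable, so is $f'$. The second identity then gives $M=w\nabla\eta$ with $w=F_2-f''(\eta)$.

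Hence $F_0$, $F_1$ and $F_2-w$ are locally functions of $\eta$, and so are constant along the path. Since $\partial_t^2D=E_t[\rho Q_t]$, (8) follows.

Let $\Delta(y)=\rho(y,x,\theta)-\rho(y,x,\theta')$. If $\psi\in\mathcal I$, then $\Delta=0$. In general, the constancy of $F_0$ and $F_1$ gives $E_t\Delta=E_t[Y\Delta]=0$, which forces $\Delta=0$ on a two point support. ∎

Below, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function equal to one on $[-1,1]$ and to zero outside $(-2,2)$.

### A.2 Proof of Theorem 1

Let $0\le\omega\le1$. Take $\psi=\omega\,\partial_t\rho_0\,\nabla\eta$ in parts (i) and (ii), and add the term $\rho_0\nabla\omega$ in part (iii). In each case Lemma 1 gives (3) and
$$\Gamma=E[\omega\gamma(\eta)\nabla\eta^{\otimes2}].$$
Define $p_0$ by $A^{2/q}p_0^{1-2/q}=1/(2A)$. If
$$\Pr\{\omega(X,\theta)\ne1\}\le p_0\quad\text{for all }\theta\in\Theta, \tag{9}$$
then A2 and Hölder's inequality give $\Gamma\ge cI_k$. Consequently
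$$S\le C\sup_{x,\theta}(\omega\|\nabla\eta\|+\|\nabla\omega\|),\qquad V\le C\big(1+\sup_\theta E\|\nabla\omega\|^2\big), \tag{10}$$
where the terms in $\nabla\omega$ appear only in part (iii).

*Part (i).* Take $\omega=\chi(\|\nabla\eta\|^2/L^2)$ with $L=(A/p_0)^{1/q}$. Markov's inequality gives (9), and $\omega\|\nabla\eta\|\le2L$. The Cauchy–Schwarz inequality also gives $\Sigma\ge c\Gamma\Gamma^T\ge cI_k$, which is the fact used after (6).

*Part (ii).* Apply Taylor's formula over a step of length $H^{-1/2}/2$ along each coordinate, in a direction that stays in $\Theta$. By A1 this gives $\|\nabla\eta\|\le CH^{1/2}$. So $\omega=1$ suffices if $s_{\mathcal I}=H^{1/2}$.

Otherwise take $\omega(x)=1\{\sup_\theta\|\nabla\eta(x,\theta)\|\le L\}$. Lemma 2 with $r=2R\sqrt k$ gives (9) when $L$ is a large enough multiple of $(RH)^{k/(k+q)}$.

*Part (iii).* Let $L\ge C's_{\mathcal L}$ and $r_1=c'\ell$, and note that $L\ell=(L/s_{\mathcal L})^{2+q/k}$. By Lemma 2, choose $c'$ small and then $C'$ large so that
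$$\Pr(d\le2r_1)\le p_0,\qquad Lr_1\ge e+L/s_{\mathcal L}.$$
Put
$$J=\int_{1/L}^{r_1}v^{1-k}dv,\qquad\Phi(r)=J^{-1}\int_0^rv^{1-k}1\{1/L\le v\le r_1\}\,dv.$$
Then $J\ge cL^{k-2}$, and $J\ge\log(e+L/s_{\mathcal L})$ if $k=2$.

Let $\omega(x,\cdot)$ be the convolution of $\Phi(d(x,\cdot))$ with a smooth probability density supported in the ball of radius $1/(2L)$. The function $d(x,\cdot)$ is 1-Lipschitz or identically infinite. Thus $\omega=0$ where $d\le1/(2L)$ and $\omega=1$ where $d\ge2r_1$. This proves (9) and $\omega\|\nabla\eta\|\le L$.

Since $\max\{1/L,\,d-1/(2L)\}\ge d/2$,
$$\|\nabla\omega\|\le J^{-1}(d/2)^{1-k}\,1\{1/(2L)\le d\le2r_1\}\le CL.$$
Apply Lemma 2 to the shells $r/2\le d\le r$, where $r=2^m/L\le4r_1$ and $m=0,1,\dots$ This yields
$$E\|\nabla\omega\|^2\le\frac C{J^2}\sum_rr^{2-2k}\Big(L^{-q}+\frac{r^k}{\ell^k}\Big)\le C\Big(L^{2-q}+\frac1{J\ell^k}\Big)\le C\{1+\kappa(L)\}.$$
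The second inequality uses $\sum_rr^{2-2k}\le CL^{2k-2}$ and $\sum_rr^{2-k}\le CJ$.

By (10), $S\le C''L$ and $V\le C\{1+\kappa(L)\}$. Taking $L=s/C''$ completes the proof. ∎

### A.3 Proof of Theorem 2

*Step 1: reductions.* The definition of $\Gamma$ gives $I_k=-E[\Gamma^{-1}\psi\{Y-b'(\eta)\}\nabla\eta^T]$. By the Cauchy–Schwarz inequality, every $\psi\in\mathcal Z$ in every model satisfies
$$S(\psi)^2\ge V(\psi)\ge c_0^2 \tag{11}$$
for some $c_0>0$. Models exist when $A\ge2k$: take $\eta=\sin(\theta_j+\phi)$, with $j$ uniform on $\{1,\dots,k\}$ and $\phi$ independently uniform on $[0,2\pi]$. We may therefore assume $s\ge c_0$.

Put $L=C_1s$. The constant $C_1$ will be large, and in particular $L$ exceeds any prescribed constant. Let $c_1$ be the small constant chosen in Step 2.

Suppose first that $L>c_1s_{\mathcal I}$. Then (ii) and (iii) hold. Also $\kappa(s)\le C$, because $s_{\mathcal I}^{2k+q-2}\ge H^k$, so (11) gives (i) in any model. From now on $L\le c_1s_{\mathcal I}$.

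*Step 2: the model.* Let $N=L^{1+q/k}$, with $L$ so large that $N\ge16L\ge16$. Fix a smooth function $\sigma$ that is zero on $(-\infty,-1]$, is one on $[1,\infty)$ and has $\sigma'>0$ on $(-1,1)$. For $\tau\in\mathbb R^k$ put $\chi_k(\tau)=\prod_m\chi(\tau_m)$, and let $e_1,\dots,e_k$ be the coordinate vectors.

The covariate is $x=(\iota,j,\phi,z)$. Its components are independent and uniform on $\{0,1\}$, $\{1,\dots,k\}$, $[0,2\pi]$ and $[-N/2,N/2]^k$. Let $i=j+1$ if $j<k$, and $i=1$ if $j=k$.

If $\iota=0$, set
$$B(\tau)=\{1-\chi_k(\tau/N)\}\sin(\tau_j+\phi).$$
If $\iota=1$, set
$$B(\tau)=(1-\Lambda)B_0(\tau)+\Lambda\,\sigma(\tau_i-z_i)+L(\tau_i-z_i)\,\chi_k\Big(\frac{\tau-z}L\Big), \tag{12}$$
where
$$\Lambda=\prod_{m\ne i}\chi\Big(\frac{\tau_m-z_m}{2L}\Big),\qquad\xi=\frac{1+\sin(\tau_j+\phi)}2,$$
$$B_0(\tau)=\tfrac12\Big\{\xi\,\sigma(\tau_i+3N)+(1-\xi)\,\sigma(\tau_i-3N)+\sigma\Big(\frac{\tau_i}{4N}\Big)\Big\}.$$

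The last term of (12) vanishes outside the box $D_z=z+[-2L,2L]^k$. It equals $L^2$ times a fixed smooth compactly supported function of $(\tau-z)/L$. Hence $|B|\le3L^2$ and $\|\nabla^2B\|\le C_0$ for some $C_0=C_0(k)$. Moreover $\|\nabla B\|\le CL$ on $D_z$ and $\|\nabla B\|\le C$ elsewhere.

With $H_1=H/C_0$, define
$$\eta(x,\theta)=B(H_1\theta)/H_1.$$
Then $\nabla\eta(x,\theta)=\nabla B(\tau)$ at $\tau=H_1\theta$, and $\|\nabla^2\eta\|\le H$. For $c_1$ small, the bound $L\le c_1s_{\mathcal I}$ implies
$$|\eta|\le1/3,\qquad4N/H_1<R. \tag{13}$$
So A1 holds. For every $\tau$,
$$\Pr(\tau\in D_z)\le(4L/N)^k=4^kL^{-q}, \tag{14}$$
and therefore $E\|\nabla\eta\|^q$ is bounded by a constant depending only on $k$ and $q$.

It remains to check nondegeneracy. If $\tau\notin[-2N,2N]^k$, then $\nabla B=\cos(\tau_j+\phi)e_j$ on the event $\iota=0$.

If $\tau\in[-2N,2N]^k$, consider the event that $\iota=1$ and $|\tau_j-z_j|>4L$. Given $j$, it has probability at least $1/4$ and is independent of $\phi$. On this event, $\nabla B$ is $\frac14\cos(\tau_j+\phi)e_j$ plus a vector free of $\phi$.

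In both cases, averaging over $\phi$ and $j$ gives $E\nabla\eta^{\otimes2}\ge I_k/(128k)$. Thus A2 holds for $A\ge A_0(k,q)$.

*Step 3: the level sets.* Let $\iota=1$ and $0<\beta<1$. We claim that each line parallel to $e_i$ contains exactly one point with $B=\beta$, and that $|\tau_i|<4N$ and $\partial_iB>0$ at this point. The function $\Lambda$ is constant on the line, and there are two cases.

* If $\Lambda<1$, the last term of (12) vanishes on the line. Then $B=0$ for $\tau_i\le-4N$, $B=1$ for $\tau_i\ge4N$, and $\partial_iB>0$ in between.
* If $\Lambda=1$, then $B\le0$ for $\tau_i-z_i\le-1$ and $B\ge1$ for $\tau_i-z_i\ge1$. In between, $\partial_iB=\sigma'(\tau_i-z_i)+L\chi_k((\tau-z)/L)>0$.

This proves the claim. By the implicit function theorem, $\{B=\beta\}$ is the graph of a continuous function of the coordinates other than $\tau_i$. It meets the line through $z$ at a point $\tau'\in[-N,N]^k$ where $\partial_iB\ge L$.

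Let $\tau\in[-N,N]^k$ satisfy $B(\tau)=\beta$. Lifting a segment to the graph joins $\tau$ to $\tau'$ by a path in $[-4N,4N]^k$ on which $B=\beta$ and $\nabla B\ne0$. By (13), the rescaled path lies in $\Theta$.

*Step 4: a bound on $\Gamma$ in terms of itself.* Let $\psi=\nabla\rho\in\mathcal L$ have $S(\psi)\le s$. Put
$$\ell_1=N/H_1,\qquad\Theta_0=[-\ell_1,\ell_1]^k,\qquad\lambda=\sup_{\theta\in\Theta_0}\|\Gamma(\theta)\|.$$
Then $0<\lambda<\infty$. On $\Theta_0$ we have $\|\psi\|\le s\lambda$, and so $\|M\|\le Cs\lambda$.

Fix $\theta\in\Theta_0$ and let $\tau=H_1\theta$. We bound $\|\Gamma(\theta)\|\le E[\|M\|\,\|\nabla\eta\|]$ by dividing the covariate values into four groups.

* If $\iota=0$, then $\nabla\eta=0$.
* If $\iota=1$ and $\tau\in D_z$, then by (14) the total contribution is at most $Cs\lambda L^{1-q}\le Cs\lambda/L$.
* If $\iota=1$, $\tau\notin D_z$ and $B(\tau)\in\{0,1\}$, then $\nabla\eta=0$. Indeed $0\le B\le1$ outside $D_z$, so $\tau$ is a local extremum.
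* In the remaining case $\iota=1$, $\tau\notin D_z$ and $0<B(\tau)<1$. Then $\|M\|\,\|\nabla\eta\|=|w(\theta)|\,\|\nabla\eta\|^2\le C|w(\theta)|$.

In the last case, Step 3 provides a point $\theta'\in\Theta_0$ to which Lemma 3 applies and at which $\|\nabla\eta\|\ge L$. Hence $|w(\theta')|\le Cs\lambda/L$, and
$$\|M\|\,\|\nabla\eta\|\le Cs\lambda/L+C|w(\theta)-w(\theta')|. \tag{15}$$

If $\psi\in\mathcal I$ or the response is binary, the last term is zero. Taking expectations and then the supremum over $\theta$ gives $\lambda\le C\lambda/C_1$, which is impossible for large $C_1$. So no such $\psi$ exists when $L\le c_1s_{\mathcal I}$. With Step 1, this proves (iii).

*Step 5: the variance.* For a general loss, put $G(x,v)^2=E_{\eta(x,v)}\|\psi(Y,x,v)\|^2$. For $v\in\Theta_0$,
$$G(x,v)\le s\lambda,\qquad E\,G(X,v)^2\le\lambda^2V(\psi). \tag{16}$$

Fix $x$ in the last group and let $t=\eta(x,\theta)$. By (8), $w(\theta)-w(\theta')=g(\theta)-g(\theta')$, where
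$$g(v)=E_t[\{\rho(Y,x,v)-\rho(Y,x,0)\}Q_t(Y)].$$
With $t'=\eta(x,v)$, a change of measure and the Cauchy–Schwarz inequality give
$$\|\nabla g(v)\|^2\le G(x,v)^2\,e^{b(2t-t')-2b(t)+b(t')}\,E_{2t-t'}Q_t(Y)^2\le CG(x,v)^2,$$
since $|2t-t'|\le1$ by (13).

For a continuously differentiable function $g$ on a cube, the difference between $g(\vartheta)$ and the average of $g$ is at most $C(k)\int\|\nabla g(v)\|\,\|v-\vartheta\|^{1-k}dv$, the integral being over the cube (Gilbarg and Trudinger 2001, Lemma 7.16). Apply this on $\Theta_0$ with $\vartheta=\theta$ and with $\vartheta=\theta'$. Use $G\le s\lambda$ where $\|v-\vartheta\|\le1/L$, and the Cauchy–Schwarz inequality elsewhere. The result is
$$|w(\theta)-w(\theta')|\le\frac{Cs\lambda}L+C\Big\{J_1\int_{\Theta_0}G(x,v)^2dv\Big\}^{1/2},$$
where $J_1=L^{k-2}$ for $k\ge3$ and $J_1=\log(e+L\ell_1)$ for $k=2$.

Insert this in (15) and take expectations, using Jensen's inequality and (16). The supremum over $\theta\in\Theta_0$ gives
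$$\lambda\le C\lambda/C_1+C\lambda\{J_1\ell_1^kV(\psi)\}^{1/2}.$$
The constants $C$ here and in Step 4 do not depend on $C_1$. Fixing $C_1$ large therefore yields $V(\psi)\ge c/(J_1\ell_1^k)$.

Finally, $\ell_1^k\asymp s^{k+q}/H^k$ and $L\ell_1\asymp(s/s_{\mathcal L})^{2+q/k}$. Hence $V(\psi)\ge c\kappa(s)$, which with (11) proves (i). Since $V(\psi)\le s^2$, part (i) implies
$$(s_{\mathcal L}/s)^{2k+q}\le C\log(e+s/s_{\mathcal L}),$$
and (ii) follows. ∎

Corollary 1 follows from Theorems 1 and 2 and (11).

### A.4 Proof of Proposition 1

Let $\Psi_n(a)$ be the left side of (2), including the added cases, divided by $nh$. Let $a^0=(\theta_0,h\alpha_0'(u))$. On the support of the kernel, $a_1^0+a_2^0T_i-\alpha_0(U_i)=O(h^2)$. Replacing the argument of $\psi$ by $\alpha_0(U_i)$ therefore changes $(nh)^{1/2}\Psi_n(a^0)$ by $O_p((nh^5)^{1/2})=o_p(1)$.

After this replacement the original summands are independent and bounded, and they are centered by (1) and (3). By Lindeberg's theorem their normalized sum is asymptotically normal with covariance $p(u)\operatorname{diag}(v_0,\int t^2K^2)\otimes\Sigma$. The added cases contribute $rK(0)\psi(y,x,\theta_0)+o(1)$ to the first block and zero to the second.

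Differentiating (3) gives $E[\partial\psi/\partial\theta^T]=\Gamma$. The Jacobian of $\Psi_n$ at $(\theta_0,0)$ thus converges in probability to $\Omega=p(u)\operatorname{diag}(1,\int t^2K)\otimes\Gamma$. Its oscillation on the ball of radius $\epsilon$ about $(\theta_0,0)$ is at most a constant times
$$E\sup_{\|\theta-\theta_0\|\le2\epsilon}\Big\|\frac{\partial\psi}{\partial\theta^T}(Y,X,\theta)-\frac{\partial\psi}{\partial\theta^T}(Y,X,\theta_0)\Big\|+o_p(1).$$
The expectation, taken at $\theta_0$, tends to zero with $\epsilon$ by dominated convergence.

For every small $\epsilon$, the map $a\mapsto a-\Omega^{-1}\Psi_n(a)$ is then a contraction of this ball with probability tending to one. This gives consistent roots. Any consistent roots satisfy $\hat a-a^0=-\{\Omega+o_p(1)\}^{-1}\Psi_n(a^0)$, which gives the normal limit. The matrix $\Sigma$ is nonsingular because $\Gamma$ is, and (6) follows. ∎

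### A.5 Proof of Proposition 2

Write $v=\theta-Z$, $t=\eta(X,\theta)$ and $\beta=(1-t^2)^{1/2}$. Then
$$\nabla\eta=d_\varepsilon^{-1}(I_3-v^{\otimes2}/d_\varepsilon^2)W\ne0,\qquad\|\nabla\eta\|\le\beta/d_\varepsilon.$$
Averaging over $W$ gives
$$E[\nabla\eta^{\otimes2}\mid Z]\ge(3d_\varepsilon^2)^{-1}(I_3-v^{\otimes2}/\|v\|^2).$$
The expectation of $I_3-v^{\otimes2}/\|v\|^2$ is positive definite and continuous on $[-1,1]^3$, and $d_\varepsilon\le3$. Hence $E[\omega\gamma(\eta)\nabla\eta^{\otimes2}]\ge cI_3$ for both $\omega=1$ and $\omega=d_\varepsilon$. The upper bounds now follow as in (10), because $\|\nabla\eta\|\le1/\varepsilon$, $d_\varepsilon\|\nabla\eta\|\le1$ and $\|\nabla d_\varepsilon\|\le1$.

For the lower bound, suppose $S=S(\psi)<\infty$. Let $\Theta_0=[-3/4,3/4]^3$ and $\lambda=\sup_{\Theta_0}\|\Gamma\|$, so that $\|M\|\le CS\lambda$ on $\Theta_0$. Fix $\theta\in\Theta_0$. If $\beta<4\varepsilon$, then $\|M\|\,\|\nabla\eta\|\le CS\lambda\varepsilon/\|v\|$.

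If $\beta\ge4\varepsilon$, the point $\theta'=Z+(\varepsilon t/\beta)W$ lies in $\Theta_0$. At this point $\eta=t$ and $\|\nabla\eta\|=\beta^3/\varepsilon$. With $v_\perp=v-(W^Tv)W$, the path
$$Z+rv_\perp+(t/\beta)(r^2\|v_\perp\|^2+\varepsilon^2)^{1/2}W,\qquad0\le r\le1,$$
joins $\theta'$ to $\theta$ within the level set. It can be written as $Z+r(\theta-Z)+r'(\theta'-Z)$, where
$$\varepsilon r'=(r^2\|v_\perp\|^2+\varepsilon^2)^{1/2}-r(\|v_\perp\|^2+\varepsilon^2)^{1/2}.$$
Here $r'\ge0$, and $r'\le1-r$ by convexity. So the path stays in the triangle with vertices $Z,\theta,\theta'$, which lies in $\Theta_0$.

Lemma 3 gives $|w(\theta)|=|w(\theta')|\le CS\lambda\varepsilon/\beta^3$. Therefore $\|M\|\,\|\nabla\eta\|\le CS\lambda\varepsilon/(\beta\|v\|^2)$.

The number $\beta$ is at least the sine of the angle between $W$ and $v$, so $E[\beta^{-1}\mid Z]\le\pi/2$. Also $E\|v\|^{-2}\le C$ in three dimensions. Combining the two cases gives $\|\Gamma(\theta)\|\le CS\lambda\varepsilon$. The supremum over $\Theta_0$ yields $S\ge c/\varepsilon$. ∎
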